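# Sharp bounds for the shadow sequences of explicit extragradient algorithms for solving equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subgradient explicit algorithm of Rehman, Kumam, Cho and Yordsorn converges weakly, while its *shadows*, the projections $t_n$ of the iterates onto the solution set, converge in norm. This paper determines how much the shadows can move. Suppose that the bifunction is monotone and of Lipschitz type, the initial step-size is small enough, and both subproblems are solved over the feasible set. We prove that $\sum_n(n+1)^{1/3}\|t_{n+1}-t_n\|^2<\infty$ and that the first $N$ shadow steps have total length $O(N^{1/3})$, in place of the classical $O(N^{1/2})$. Both bounds are optimal. If the second subproblem is solved over a half-space, with or without constant inertia, the gain is lost. The shadow steps can then dominate any nonincreasing square-summable sequence, even for a monotone variational inequality in $\ell^2$ with an arbitrarily small Lipschitz constant. Without half-spaces, length of order $N^{1/2}$ still occurs for pseudomonotone problems, and for monotone $L$-Lipschitz variational inequalities when the initial step-size exceeds $1/L$.

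**MSC:** 65K15; 47H05; 47H09; 47J25

**Keywords:** Equilibrium problem; Subgradient extragradient method; Fejér monotonicity; Shadow sequence; Lower bounds

## 1 Introduction

The equilibrium problem (shortly, *EP*) gives a common formulation of convex minimization, variational inequalities (shortly, *VIP*), saddle point problems and noncooperative games [1]. A standard way to solve it is Korpelevich's extragradient method [2], which was adapted to bifunctions in [3, 4]. Each iteration consists of two strongly convex programs over the feasible set $C$.

Hieu, Quy and Vy [5] equipped this method with a step-size rule that uses no Lipschitz-type constants. We call their scheme the explicit iterative algorithm (EIA). Rehman, Kumam, Cho and Yordsorn [6] replaced $C$ in the second program by a half-space, following [7], and then added an inertial term of the kind studied in [8]. They named the resulting schemes SgEIA and MSgEIA and proved weak convergence for pseudomonotone problems. Their theorems contain one conclusion in norm: for SgEIA, the projections $t_n$ of the iterates onto the solution set $S$ converge strongly [6, Theorem 3.1]. The point $t_n$, called the shadow of $x_n$, is the solution to which the run is currently closest. We ask how far this conclusion can be strengthened.

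Convergence of shadows goes back to Baillon and Brezis [9]; see also [10], [11, Chap. 5] and, for perturbed sequences, [12]. The classical argument shows that the steps $\|t_{n+1}-t_n\|$ are square summable, so the first $N$ of them have total length $\Lambda_N=o(N^{1/2})$. The last-iterate estimates for monotone *VIP*s [13–16] give the same exponent. For the iterates themselves this exponent cannot be lowered, because of slow rotations [17, 18]. Those examples are linear and their shadows do not move at all. We know of no earlier work that improves the exponent for shadows or shows it to be attained.

This paper finds the exact exponents. For $L$-Lipschitz *VIP*s satisfying Assumption 2.1 below, with the initial step-size $\lambda_0$ and the other parameters fixed, the worst-case order of $\Lambda_N/\operatorname{dist}(x_0,S)$ is as follows.

| Class of problems | EIA | SgEIA |
|---|---|---|
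| monotone, $\lambda_0L<1$ | $\Theta(N^{1/3})$ | $\Theta(N^{1/2})$ |
| pseudomonotone, $\lambda_0L<1$ | $\Theta(N^{1/2})$ | $\Theta(N^{1/2})$ |
| monotone, $\lambda_0L>1$ | $\Omega(N^{1/2})$ | $\Omega(N^{1/2})$ |

The first row separates the algorithm of [6] from the one that it modifies. For that row we also characterize the nonincreasing sequences that can bound the shadow steps from below. The cube-root bound holds for general monotone bifunctions with small steps, and it rests on an inequality valid for every Fejér monotone sequence. Our examples borrow the slow rotation of [17, 18] and the use of extension theorems to build operators from prescribed values, as in [19]. The new ingredient is a small fast oscillation along the solution set, which the slow rotation sustains.

Section 2 collects definitions and tools. Section 3 proves the cube-root bound for EIA and its optimality. Section 4 treats SgEIA and MSgEIA. Section 5 gives the examples for the last two rows of the table.

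## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$. We write $P_D$ for the metric projection onto a closed convex set $D$, and $[t]_+=\max\{t,0\}$. We regard $\mathbb C$ as a real plane with $\langle a,b\rangle=\operatorname{Re}(\bar ab)$.

**Definition 2.1** For $f:\mathbb H\times\mathbb H\to\mathbb R$, the solution set of the *EP* is
$$S=\{p\in C: f(p,y)\ge0,\ \forall y\in C\}.$$
The bifunction is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$.

**Assumption 2.1**

(A$_1$) $f(x,x)=0$ on $C$, $f$ is pseudomonotone on $C$, and $S\ne\emptyset$.

(A$_2$) There are $c_1,c_2>0$ such that, for all $x,y,z\in\mathbb H$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

(A$_3$) $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$ for every $y\in C$.

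(A$_4$) $f(x,\cdot)$ is convex and continuous on $\mathbb H$ for every $x\in\mathbb H$.

These are the hypotheses of [6], with (A$_4$) stated on $\mathbb H$ so that subproblems over half-spaces are well posed. They imply that $S$ is closed and convex [20].

*Remark 2.1* The *VIP* of an $L$-Lipschitz operator $F:\mathbb H\to\mathbb H$ is the case $f(x,y)=\langle Fx,y-x\rangle$. Here
$$f(x,z)-f(x,y)-f(y,z)=\langle Fx-Fy,z-y\rangle\le L\|x-y\|\|y-z\|,\tag{1}$$
so (A$_2$) holds with $c_1=L/4$ and $c_2=L$. If $F$ is monotone and weakly sequentially continuous, then (A$_3$) holds. Indeed, $x_n\rightharpoonup x$ gives
$$f(x_n,y)\le\langle Fx_n,y-x\rangle+\langle Fx,x-x_n\rangle\to f(x,y).$$

**Definition 2.2** For a sequence $\{x_n\}$ and a nonempty closed convex set $S$, put
$$t_n=P_S(x_n),\qquad s_n=\|t_{n+1}-t_n\|,\qquad \Lambda_N=\sum_{n=0}^{N-1}s_n,\qquad R_n=\operatorname{dist}(x_n,S).$$
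The sequence is *Fejér monotone* if $\|x_{n+1}-p\|\le\|x_n-p\|$ for all $p\in S$ and $n\ge0$.

**Lemma 2.1** ([11]) *For $x,y\in\mathbb H$ and $p\in S$,*

(i) $\|p-P_Sx\|^2+\|x-P_Sx\|^2\le\|x-p\|^2$;

(ii) $\|P_Sx-P_Sy\|^2\le\langle x-y,P_Sx-P_Sy\rangle$.

Part (i) gives
$$s_n^2\le\|x_{n+1}-t_n\|^2-R_{n+1}^2.\tag{2}$$
For a Fejér monotone sequence this yields the classical bounds
$$\sum_{n\ge0}s_n^2\le R_0^2,\qquad\Lambda_N\le R_0\sqrt N.\tag{3}$$

The remaining tools are used in the examples.

**Definition 2.3** An operator $F$ is *pinned* to a closed convex set $D\ni0$ if $F=0$ on $D$ and $\langle Fx,x-P_Dx\rangle>0$ for all $x\notin D$. In particular, $D$ is then the zero set of $F$.

For a given $\kappa>0$, write
$$Q(g,x)=\kappa\langle g,x\rangle-\|g\|^2,\qquad\Gamma(\zeta)=\kappa\operatorname{Re}\zeta-|\zeta|^2\quad(\zeta\in\mathbb C).$$
On $\mathbb C^d$, $Q$ is a sum of contributions from the coordinates, and $Q(\zeta v,v)=\Gamma(\zeta)|v|^2$ for $v\in\mathbb C$.

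**Lemma 2.2** *Let $E$ be a Euclidean space, let $0\in D\subset X\subset E$ with $D$ closed and convex, and let $\varepsilon>0$. Suppose that $G:X\to E$ vanishes on $D$ and*
$$Q(Gx-Gx',x-x')\ge0,\quad\forall x,x'\in X.\tag{4}$$
*Then some monotone $(\kappa+\varepsilon)$-Lipschitz operator on $E$ is pinned to $D$ and equals $G+\varepsilon(I-P_D)$ on $X$.*

*Proof* Condition (4) says that $I-\frac2\kappa G$ is nonexpansive on $X$. By Kirszbraun's theorem [21] it has a nonexpansive extension $T:E\to E$. The operator $\frac\kappa2(I-T)$ extends $G$ and is monotone and $\kappa$-Lipschitz. Hence $F=\frac\kappa2(I-T)+\varepsilon(I-P_D)$ is monotone and $(\kappa+\varepsilon)$-Lipschitz, and $\langle Fx,x-P_Dx\rangle\ge\varepsilon\|x-P_Dx\|^2$. □

**Lemma 2.3** (i) *For $j\ge0$, let $F_j$ be a monotone $L$-Lipschitz operator on a Euclidean space $E_j$, pinned to $D_j$, and let $a_j>0$. On the Hilbert sum $\bigoplus_jE_j$, the operator $Fx=(a_jF_j(x^j/a_j))_j$ is monotone, $L$-Lipschitz and weakly sequentially continuous. It is pinned to $D=\{x:x^j\in a_jD_j,\ \forall j\}$, and $P_D$ acts blockwise.*

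(ii) *Let $c>0$ and $\gamma\ge\frac12$. Let $\{\delta_n\}$ be positive and nonincreasing, with $\sum_n(n+1)^{2\gamma-1}\delta_n^2<\infty$. Put $N_j=2^{j+1}$ and $a_j=c^{-1}N_j^\gamma\delta_{2^j-1}$. Then $\sum_ja_j^2<\infty$, and for every $n\ge0$ there is a $j$ with $n<N_j$ and $ca_jN_j^{-\gamma}\ge\delta_n$.*

*Proof* (i) Since $F_j(0)=0$, the operator is well defined. A bounded sequence converges weakly exactly when each block converges, which gives weak sequential continuity. The other properties follow by summing over the blocks.

(ii) Summability is Cauchy's condensation test. For the last claim, choose $j$ with $2^j\le n+1<2^{j+1}$. □

*Remark 2.2* The slow rotation in our examples is multiplication by
$$\xi=K\nu^2-i\nu,$$
where $K>0$ is fixed and $\nu>0$ is small. If $K\ge1+1002/\kappa$ and $K\nu\le1$, then
$$\nu\le|\xi|\le2\nu,\qquad\Gamma(\xi-\nu^2)\ge1000\nu^2.\tag{5}$$
For every fixed $K$, the expansion $\log(1-\xi+\xi^2)=-\xi+\xi^2/2+O(\nu^3)$ gives
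$$1-\xi+\xi^2=e^{-\beta+i\varphi},\qquad\beta\sim(K+\tfrac12)\nu^2,\qquad\varphi\sim\nu\qquad(\nu\to0).\tag{6}$$

## 3 Explicit iterative algorithm for a class of monotone *EP*

We begin with the algorithm of [5], in which both subproblems are solved over $C$.

**Algorithm 1** (EIA)

**Initialization:** Take $x_0\in C$, $\lambda_0>0$ and $\mu\in(0,1)$. Write $w_n=x_n$ throughout.

**Step 1:** $y_n=\arg\min\{\lambda_nf(w_n,y)+\frac12\|w_n-y\|^2:y\in C\}$.

**Step 2:** $x_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\frac12\|w_n-y\|^2:y\in C\}$.

**Step 3:** Reading a quotient with zero denominator as $+\infty$, set
$$\lambda_{n+1}=\min\left\{\lambda_n,\frac{\mu(\|w_n-y_n\|^2+\|x_{n+1}-y_n\|^2)}{2[f(w_n,x_{n+1})-f(w_n,y_n)-f(y_n,x_{n+1})]_+}\right\}.\tag{7}$$

*Remark 3.1* Replacing $(f,\lambda_0)$ by $(\lambda_0f,1)$ does not change the iterates. We therefore build all examples with initial step-size $1$ and Lipschitz constant at most $\lambda_0L$. If that constant is also at most $\mu$, then (1) and (7) give $\lambda_n=1$ for all $n$.

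The first lemma involves no algorithm. It controls the shadow steps by the second differences of the sequence.

**Lemma 3.1** *Let $\{x_n\}$ be Fejér monotone with respect to a nonempty closed convex set $S$, and let $d_n=x_{n+1}-x_n$. Then*
$$\sum_{n\ge0}(n+1)^{1/3}s_n^2\le R_0^2+16\sum_{n\ge0}(n+1)\|d_{n+1}-d_n\|^2.$$

*Proof* The function $p\mapsto\|x_n-p\|^2-\|x_{n+1}-p\|^2$ is affine with gradient $2d_n$. It is nonnegative on $S$, and its value at $t_n$ is at most $R_n^2-R_{n+1}^2$. Therefore
$$2\langle d_n,t_n-p\rangle\le R_n^2-R_{n+1}^2,\quad\forall p\in S.\tag{8}$$
For any $j$ and $n$, Lemma 2.1(ii) gives
$$s_j^2\le\langle d_j,t_{j+1}-t_j\rangle\le\langle d_n,t_{j+1}-t_j\rangle+\tfrac12\|d_j-d_n\|^2+\tfrac12s_j^2.$$
Let $1\le k\le n$ and sum over $n-k\le j<n$. The inner products telescope. Using (8) with $p=t_{n-k}$ and the Cauchy–Schwarz inequality, we obtain
$$\sum_{j=n-k}^{n-1}s_j^2\le R_n^2-R_{n+1}^2+k^2\sum_{j=n-k}^{n-1}\|d_{j+1}-d_j\|^2.\tag{9}$$

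Take $k=k_n=\lceil n^{1/3}\rceil$ and add (9) over $n\ge1$. A given index $j$ occurs for the $n$ in $J_j=\{n:j<n\le j+k_n\}$. This set contains $j+1,\dots,j+k_{j+1}$, so $|J_j|\ge(j+1)^{1/3}$.

On the other hand, $n\in J_j$ implies $n\le j+1+n^{1/3}$. Since $n^{1/3}\le n/2$ for $n\ge3$, it follows that $n\le2(j+1)$. Thus $k_n\le k_{2j+2}$ on $J_j$ and $|J_j|\le k_{2j+2}$. Consequently
$$\sum_{n\in J_j}k_n^2\le k_{2j+2}^3\le16(j+1),$$
which completes the proof. □

From now on, put
$$\sigma=\lambda_0\max\{4c_1,c_2\}.$$
For an $L$-Lipschitz *VIP*, Remark 2.1 allows $\sigma=\lambda_0L$.

**Lemma 3.2** *Assume* (A$_2$) *and* (A$_4$)*. Let $B\subset\mathbb H$ be convex, let $0<\lambda\le\lambda_0$, and suppose that $\lambda f(x,u)-\lambda f(x,y)\ge\langle g,u-y\rangle$ for all $u\in B$. Then, for $z,z'\in B$ and $h=z+z'-2y$,*
$$2\lambda\{f(y,z)+f(y,z')\}\ge2\langle g,h\rangle-\sigma\|x-y\|^2-\sigma\|h\|^2.$$

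*Proof* Let $u=(z+z')/2=y+h/2$. By convexity the left side is at least $4\lambda f(y,u)$. By (A$_2$) and the hypothesis,
$$4\lambda f(y,u)\ge2\langle g,h\rangle-4\lambda c_1\|x-y\|^2-\lambda c_2\|h\|^2.\qquad\square$$

The next lemma bounds the second differences of EIA. The quantity $W_n$ in its proof is a multiple of the regularized gap function [22]. Its decrease is a bifunction counterpart of the decreasing residuals in [13–15].

**Lemma 3.3** *Let Assumption 2.1 hold and let $\sigma<1$. Then the iterates of EIA are Fejér monotone. If $f$ is also monotone on $C$, then*
$$\sum_{n\ge0}(n+1)\|d_{n+1}-d_n\|^2\le\frac{16R_0^2}{(1-\sigma)^3}.$$

*Proof* Put $r_n=y_n-x_n$ and $e_n=x_{n+1}-y_n$, so that $d_n=r_n+e_n$. The optimality conditions of Steps 1 and 2 state that, for all $u\in C$,
$$\lambda_nf(x_n,u)-\lambda_nf(x_n,y_n)\ge-\langle r_n,u-y_n\rangle,\tag{10}$$
$$\lambda_nf(y_n,u)-\lambda_nf(y_n,x_{n+1})\ge-\langle d_n,u-x_{n+1}\rangle.\tag{11}$$
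Lemma 3.2, applied to (10) with $z=x_{n+1}$ and $z'=y_n$, gives
$$2\lambda_nf(y_n,x_{n+1})\ge-2\langle r_n,e_n\rangle-\sigma(\|r_n\|^2+\|e_n\|^2).$$
For $p\in S$ we have $f(y_n,p)\le0$, so (11) yields $\langle d_n,p-x_{n+1}\rangle\ge\lambda_nf(y_n,x_{n+1})$. Hence
$$\begin{aligned}\|x_n-p\|^2-\|x_{n+1}-p\|^2&=\|d_n\|^2+2\langle d_n,p-x_{n+1}\rangle\\&\ge(1-\sigma)(\|r_n\|^2+\|e_n\|^2).\end{aligned}\tag{12}$$
This proves Fejér monotonicity, together with
$$\sum_{n\ge0}(\|r_n\|^2+\|e_n\|^2)\le\frac{R_0^2}{1-\sigma}.\tag{13}$$

Define $W_n=-2\lambda_nf(x_n,y_n)-\|r_n\|^2$. Taking $u=x_n$ in (10) shows that $-\lambda_nf(x_n,y_n)\ge\|r_n\|^2$. Thus $W_n\ge0$ and, because $\lambda_{n+1}\le\lambda_n$,
$$W_{n+1}\le-2\lambda_nf(x_{n+1},y_{n+1})-\|r_{n+1}\|^2.\tag{14}$$
We now apply Lemma 3.2 to (11) twice. With $z=y_{n+1}$ and $z'=x_{n+1}$, it turns (14) into
$$W_{n+1}\le2\langle d_n,r_{n+1}\rangle+\sigma\|e_n\|^2-(1-\sigma)\|r_{n+1}\|^2\le\frac{\|d_n\|^2}{1-\sigma}+\sigma\|e_n\|^2.$$
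By (13),
$$\sum_{n\ge1}W_n\le\frac{3R_0^2}{(1-\sigma)^2}.\tag{15}$$
With $z=y_{n+1}$, $z'=x_n$ and $h_n=r_{n+1}-d_n$, it gives
$$\begin{aligned}W_{n+1}&\le2\lambda_nf(x_{n+1},x_n)+2\langle d_n,h_n\rangle+\sigma\|e_n\|^2+\sigma\|h_n\|^2-\|d_n+h_n\|^2\\&=2\lambda_nf(x_{n+1},x_n)-\|d_n\|^2+\sigma\|e_n\|^2-(1-\sigma)\|h_n\|^2.\end{aligned}$$
By monotonicity and (10) with $u=x_{n+1}$,
$$2\lambda_nf(x_{n+1},x_n)\le-2\lambda_nf(x_n,y_n)+2\langle r_n,e_n\rangle=W_n+\|d_n\|^2-\|e_n\|^2.$$
Combining the last two estimates, we find
$$W_{n+1}\le W_n-(1-\sigma)(\|e_n\|^2+\|h_n\|^2).$$
Multiply by $n$, sum over $n\ge1$ and use (15). This gives
$$\sum_{n\ge1}n(\|e_n\|^2+\|h_n\|^2)\le\frac{3R_0^2}{(1-\sigma)^3}.$$
Since $d_{n+1}-d_n=h_n+e_{n+1}$, the terms with $n\ge1$ in the asserted sum total at most $12R_0^2/(1-\sigma)^3$. By (13), the term with $n=0$ is at most $4R_0^2/(1-\sigma)$. □

We can now state the first main result.

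**Theorem 3.1** *Let Assumption 2.1 hold, let $f$ be monotone on $C$, and let $\sigma=\lambda_0\max\{4c_1,c_2\}<1$. Then the shadows of EIA satisfy*
$$\sum_{n\ge0}(n+1)^{1/3}s_n^2\le\frac{257R_0^2}{(1-\sigma)^3},\qquad\Lambda_N\le\frac{20R_0}{(1-\sigma)^{3/2}}N^{1/3}\quad(N\ge1).$$

*Proof* The first bound follows from Lemmas 3.1 and 3.3. The second follows from the first by the Cauchy–Schwarz inequality, since $\sum_{n<N}(n+1)^{-1/3}\le\frac32N^{2/3}$. □

To show optimality, we let a point spiral slowly in one plane while it turns $m$ times faster on a circle of radius $m^{-2}$ in another.

**Lemma 3.4** *Let $0<\kappa\le\frac13$. There is $c>0$ with the following property. For every $N\ge1$ there exist a monotone $2\kappa$-Lipschitz operator $F$ on $\mathbb C^2$, pinned to a disc $D$, and a point $x_0\notin D$ with $\|x_0\|\le2$, such that the sequence $x_{n+1}=x_n-F(x_n-Fx_n)$ satisfies*
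$$\|P_Dx_{n+1}-P_Dx_n\|\ge cN^{-2/3}\qquad(0\le n<N).$$

*Proof* Fix $K=1+1002/\kappa$. Let $m=\lceil m_0N^{1/6}\rceil$, where $m_0$ is large and depends only on $\kappa$. With $\xi,\beta,\varphi$ as in Remark 2.2, put
$$\nu=m^{-3},\quad\rho=m^{-2},\quad q=e^{-\beta+i\varphi},\quad u_n=\rho e^{inm\varphi},\quad\zeta=e^{-im\varphi}-1.$$
Thus $\zeta u_n=u_{n-1}-u_n$ and $\operatorname{Re}\zeta=-|\zeta|^2/2$. By (6), for large $m_0$,
$$\tfrac12m\nu\le|\zeta|\le2m\nu\le1,\qquad\tfrac12\le|q|^n\le1\quad(0\le n\le N).$$
Let $D=\{(0,u):|u|\le2\rho\}$ and define
$$x_n=(q^n,u_n)\quad(0\le n\le N),\qquad y_n=\bigl((1-\xi)q^n,\,2u_n-u_{n-1}\bigr)\quad(0\le n<N).$$
We say that $x_n$ and $y_{n-1}$ have *level* $n$. Their difference is
$$x_n-y_{n-1}=(\xi^2q^{n-1},\zeta^2u_n),\tag{16}$$
and both of its coordinates have modulus at most $4\nu^2$. Set $G=0$ on $D$, and
$$G(v,u)=\bigl((\xi-\nu^2)v,\ \zeta u_n\bigr)\quad\text{at a point }(v,u)\text{ of level }n.$$
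We verify (4). The estimates also show that points of different levels are distinct and lie outside $D$, so $G$ is well defined.

*Equal levels.* The second coordinate contributes $0$. The first contributes a nonnegative amount, by (5).

*Levels $n\ne k$.* Put $\Delta=|q^n-q^k|$. Since $|q|^n,|q|^k\ge\frac12$,
$$\Delta\ge\tfrac12|e^{in\varphi}-e^{ik\varphi}|,\qquad\Delta\ge\tfrac12\beta|n-k|.$$
Use the first bound if $|n-k|\varphi\le\pi$ and the second otherwise. In both cases (6) gives $\Delta\ge\nu/4$. The first bound also gives $|u_n-u_k|\le2\rho m\Delta$. Hence $g=\zeta(u_n-u_k)$ satisfies
$$|g|\le4\nu\Delta,\qquad\langle g,u_n-u_k\rangle=-\tfrac12|g|^2.$$
By (16), the difference of the two points agrees with $x_n-x_k$ up to $8\nu^2\le32\nu\Delta$ in each coordinate. So the second coordinate contributes at least
$$-\tfrac32|g|^2-32\nu\Delta|g|\ge-152\nu^2\Delta^2.$$
The first coordinates differ by at least $\Delta/2$, so they contribute at least $250\nu^2\Delta^2$.

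*A point of level $n$ and a point of $D$.* The first coordinates differ by at least $1/4$ and contribute at least $1000\nu^2/16$. Both second coordinates have modulus at most $2\rho$, so they contribute at least
$$-|\zeta|\rho\,(4\rho+|\zeta|\rho)\ge-10m\nu\rho^2=-10\nu^2.$$

Thus (4) holds, and Lemma 2.2 with $\varepsilon=\nu^2\le\kappa$ provides $F$. At a point $(v,u)$ of level $n$ we have $P_D(v,u)=(0,u)$, so $F(v,u)=(\xi v,u_{n-1}-u_n)$. It follows that $x_n-Fx_n=y_n$ and $x_n-Fy_n=x_{n+1}$ for $n<N$. Finally,
$$\|P_Dx_{n+1}-P_Dx_n\|=\rho|\zeta|\ge\tfrac12m^{-4}\ge cN^{-2/3}.\qquad\square$$

**Theorem 3.2** *Let $L,\lambda_0>0$ and $\mu\in(0,1)$. Consider EIA on monotone $L$-Lipschitz VIPs that satisfy Assumption 2.1 with $C=\mathbb H$.*

(i) *There is $c>0$ such that, for every $N\ge1$, some problem in $\mathbb R^4$ and some $x_0\notin S$ give $\Lambda_N\ge cR_0N^{1/3}$.*

(ii) *For every positive nonincreasing sequence $\{\delta_n\}$ with $\sum_n(n+1)^{1/3}\delta_n^2<\infty$, some problem in $\ell^2$ and some $x_0$ give $s_n\ge\delta_n$ for all $n\ge0$.*

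*Proof* Normalize as in Remark 3.1 and take $\kappa=\frac13\min\{\lambda_0L,\mu\}$, so that $\lambda_n=1$ for all $n$. Part (i) is Lemma 3.4, because $S=D$.

For (ii), take $N_j$ and $a_j$ from Lemma 2.3(ii), with $\gamma=2/3$ and the constant $c$ of Lemma 3.4. Let $F_j$ and $x_0^j$ be given by Lemma 3.4 for $N=N_j$. Form the operator of Lemma 2.3(i) and start at $(a_jx_0^j)_j$, which is square summable. Assumption 2.1 holds by Remark 2.1. The iteration and the projection both act blockwise, so $s_n\ge ca_jN_j^{-2/3}$ whenever $n<N_j$. Hence $s_n\ge\delta_n$. □

*Remark 3.2* The same law holds for the iteration $x_{n+1}=Jx_n$ of a firmly nonexpansive map with fixed point set $S\ne\emptyset$, and hence for the proximal point method with constant step-size. In that case $\|d_{n+1}-d_n\|^2\le\|d_n\|^2-\|d_{n+1}\|^2$ and $\sum_n\|d_n\|^2\le R_0^2$. Lemma 3.1 then gives
$$\sum_n(n+1)^{1/3}s_n^2\le17R_0^2.$$
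For sharpness, repeat Lemma 3.4 without the points $y_n$, taking $q=1-\xi$ and $\zeta=1-e^{im\varphi}$. Now $\beta\sim(K-\frac12)\nu^2$, $\varphi\sim\nu$ and $\operatorname{Re}\zeta\ge0$, so the same lower bounds on $Q$ hold. The points $x_n$ form an orbit of
$$J=I-F=(1-\kappa-\nu^2)I+\kappa\,\frac{I+T}2+\nu^2P_D,$$
with $T$ as in Lemma 2.2. This map is a convex combination of firmly nonexpansive maps, so it is firmly nonexpansive.

## 4 Subgradient explicit iterative algorithms for a class of monotone *EP*

We turn to the algorithms of [6], with a constant inertial parameter $\alpha$. The case $\alpha=0$ is SgEIA, and the general case is MSgEIA.

**Algorithm 2** (SgEIA and MSgEIA)

**Initialization:** Take $x_{-1},x_0\in\mathbb H$, $\lambda_0>0$, $\mu\in(0,1)$ and $\alpha\in[0,1)$.

**Step 1:** Put $w_n=x_n+\alpha(x_n-x_{n-1})$ and compute $y_n$ as in Algorithm 1.

**Step 2:** Take a subgradient $g_n$ of $f(w_n,\cdot)$ at $y_n$ such that
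$$H_n=\{y:\langle w_n-\lambda_ng_n-y_n,y-y_n\rangle\le0\}$$
contains $C$. Compute $x_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\frac12\|w_n-y\|^2:y\in H_n\}$.

**Step 3:** Update the step-size by (7).

*Remark 4.1* The optimality condition of Step 1 provides such a subgradient. For a *VIP* it is $g_n=Fw_n$, and then
$$y_n=P_C(w_n-\lambda_nFw_n),\qquad x_{n+1}=P_{H_n}(w_n-\lambda_nFy_n).$$
Remark 3.1 applies without change.

**Lemma 4.1** ([6, Lemma 4.3, Theorem 4.1 and Eq. (43)]) *Let Assumption 2.1 hold and let*
$$0\le\alpha<\sqrt5-2,\qquad0<\mu<\frac{1-4\alpha-\alpha^2}{(1-\alpha)^2}.\tag{17}$$
*Then $\{x_n\}$ is bounded and $\sum_n\|x_{n+1}-x_n\|^2<\infty$. Moreover, there is $n_0$ such that $\|x_{n+1}-p\|\le\|w_n-p\|$ for all $p\in S$ and $n\ge n_0$.*

The following upper bounds come from the classical argument, in the perturbed form of [12].

**Lemma 4.2** *Let Assumption 2.1 hold. Under* (17)*, Algorithm 2 satisfies $\sum_ns_n^2<\infty$. If $\alpha=0$ and $\sigma<1$, then $\Lambda_N\le R_0\sqrt N$.*

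*Proof* Put $\epsilon_n=\sup_k[\|x_n-t_k\|^2-\|x_{n-1}-t_k\|^2]_+$, which is finite because $\{t_k\}$ is bounded. We have
$$\|w_n-p\|^2=(1+\alpha)\|x_n-p\|^2-\alpha\|x_{n-1}-p\|^2+\alpha(1+\alpha)\|x_n-x_{n-1}\|^2.$$
Lemma 4.1 therefore gives $\epsilon_{n+1}\le\alpha\epsilon_n+\|x_n-x_{n-1}\|^2$ for $n\ge n_0$, and so $\sum_n\epsilon_n<\infty$. By (2), $s_n^2\le R_n^2-R_{n+1}^2+\epsilon_{n+1}$. This proves the first claim.

For $\alpha=0$, inequality (10) holds for all $u\in H_n$ by the definition of $H_n$ and the subgradient inequality. Inequality (11) holds on $H_n$ by Step 2. Since $S\subset H_n$, the derivation of (12) is unchanged, and (3) applies. □

We next show that these bounds cannot be improved. In the example, the points $w_n$ stay slightly outside a subspace containing the points $y_n$. The gap lets a monotone operator act differently on the two sequences, which sustains a fast oscillation.

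**Lemma 4.3** *Let $0<\kappa\le\frac13$ and $0\le\alpha<1$, and let $\Pi(v,u,h)=(0,0,h)$ on $\mathbb C^3$. There is $c>0$ with the following property. For every $N\ge1$ there exist a monotone $3\kappa$-Lipschitz operator $F$ on $\mathbb C^3$, pinned to a disc $D\subset\ker\Pi$, and sequences $x_n,w_n,y_n,b_n$ such that, for all $n\ge0$,*
$$w_n=x_n+\alpha(x_n-x_{n-1}),\qquad w_n-Fw_n=y_n+b_n,\qquad w_n-Fy_n=x_{n+1}+b_n,\tag{18}$$
$$\Pi y_n=0,\qquad\Pi b_n=b_n,\qquad\langle b_n,x_{n+1}\rangle=0,\qquad\|b_n\|\le\|b_0\|.\tag{19}$$
*Moreover, $\|x_{-1}\|,\|x_0\|,\|b_0\|\le2$, $x_0\notin D$, and*
$$\|P_Dx_{n+1}-P_Dx_n\|\ge cN^{-1/2}\qquad(0\le n<N).$$

*Proof* Let $\xi=K\nu^2-i\nu$ and $\nu=\nu_0N^{-1/2}$. The constant $K\ge1+1002/\kappa$ is fixed below, and $\nu_0$ is then taken small. Both depend only on $\kappa$ and $\alpha$. Define
$$\Phi(z)=\frac{z^2}{(1+\alpha)z-\alpha},\qquad\text{so that}\quad\Phi(1)=1,\quad\Phi'(1)=1-\alpha.$$

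*The slow coordinates.* For real $\vartheta$ with $|\vartheta|\le\nu^{3/2}$, put
$$\omega=\kappa(\vartheta-i\nu),\qquad\chi=\xi-\kappa\omega,\qquad\tau=1-\xi(1-\chi),$$
$$\eta=\tau-\frac{\kappa\chi}{\omega},\qquad\psi=\omega-\kappa-\eta\omega.$$
As $\nu\to0$ we have $\kappa\xi/\omega\to1$, uniformly in $\vartheta$. Hence $\eta\to\kappa^2$, $\psi=-\kappa+O(\nu)$, and
$$\operatorname{Re}(\bar\psi\tau\omega)=-\kappa^2\vartheta+O(\nu^2).$$
The left side is continuous in $\vartheta$ and has opposite signs at $\vartheta=\pm\nu^{3/2}$. We fix $\vartheta$ so that
$$\operatorname{Re}(\bar\psi\tau\omega)=0.\tag{20}$$
Let $q$ be the solution of $\Phi(q)=\tau$ near $1$. Since $|\xi|\le2\nu$ and $|\chi|\le3\nu$,
$$q=1-\frac{\xi}{1-\alpha}+O(\nu^2),\qquad|q|^2=1-\frac{2K\nu^2}{1-\alpha}+O(\nu^2),$$
where the implied constants depend only on $\alpha$. Fix $K$ so large that $|q|<1$ for all small $\nu$. Then $|q|^{2N}$ is bounded below by a positive constant independent of $N$.

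*The fast coordinate.* Put $\zeta_1=\kappa(1+i)/4$, so that $\Gamma(\zeta_1)>0$ and $|1-\zeta_1|<1$. As $\theta\downarrow0$,
$$\Gamma\left(\frac{1-\Phi(e^{i\theta})}{1-\zeta_1}\right)=\frac{\kappa(1-\alpha)\operatorname{Im}\zeta_1}{|1-\zeta_1|^2}\,\theta+O(\theta^2).$$
Fix a small $\theta>0$, independent of $\nu$, for which this is positive and $\frac12<|\Phi(e^{i\theta})|<\frac32$. Set
$$z=|q|^2e^{i\theta},\qquad\zeta_2=\frac{1-\Phi(z)}{1-\zeta_1}.$$
For small $\nu$, continuity gives $\Gamma(\zeta_2)>0$ and $\Gamma(\eta-\nu^2)\ge\frac12\Gamma(\kappa^2)>0$. In particular, $|\zeta_1|,|\zeta_2|<1$.

*The operator.* Put $c_0=\kappa^2\Gamma(\kappa^2)/6$ and $\rho=\sqrt{c_0}\,\nu/4$. Consider the sets
$$\begin{aligned}D&=\{(0,u,0):|u|\le2\rho\},\\X_1&=\{(v,u,\omega v):|u|\le2\rho\min\{1,|v|^2\}\},\\X_2&=\{(v,u,0):|u|\le2\rho\min\{1,|v|^2\}\}.\end{aligned}$$
Any two of them meet only at the origin. Set $G=0$ on $D$ and
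$$G(v,u,h)=\bigl((\xi-\nu^2)v,\ \zeta_ku,\ (\eta-\nu^2)h\bigr)\quad\text{on }X_k,\quad k=1,2.$$
For two points of the same set, (4) holds because $\Gamma$ is positive at each multiplier.

Now take points of different sets, with first coordinates $v$ and $v'$. If the first point lies in $X_1$, then by (5) and $|\omega|\ge\kappa\nu$ the first and third coordinates contribute at least
$$1000\nu^2|v-v'|^2+3c_0\nu^2|v|^2\ge c_0\nu^2(|v|^2+|v'|^2).$$
For a pair in $X_2\times D$, the first coordinate alone gives this last bound, since $v'=0$.

In the second coordinate, the two points differ by at most $4\rho$. The two values of $G$ differ there by at most $\min\{4\rho,\,2\rho(|v|^2+|v'|^2)\}$. This coordinate therefore contributes at least
$$-16\rho^2(|v|^2+|v'|^2)=-c_0\nu^2(|v|^2+|v'|^2).$$
Thus (4) holds on $D\cup X_1\cup X_2$.

Apply Lemma 2.2 with $\varepsilon=\nu^2\le\kappa$, and add the skew linear map $(v,u,h)\mapsto(-\kappa h,0,\kappa v)$. This map vanishes on $D$, so the sum $F$ is monotone, $3\kappa$-Lipschitz and pinned to $D$. On $X_k$ it is given by
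$$F(v,u,h)=(\xi v-\kappa h,\ \zeta_ku,\ \eta h+\kappa v).\tag{21}$$

*The trajectory.* For integers $n$, define
$$\begin{aligned}w_n&=(q^n,\ \rho z^n,\ \omega q^n),&y_n&=\bigl((1-\chi)q^n,\ (1-\zeta_1)\rho z^n,\ 0\bigr),\\x_{n+1}&=(\tau q^n,\ \Phi(z)\rho z^n,\ \tau\omega q^n),&b_n&=(0,\ 0,\ \psi q^n).\end{aligned}$$
The first identity in (18) follows from $\tau=\Phi(q)$ and the definition of $\Phi$. For $n\ge0$ we have $w_n\in X_1$ and $y_n\in X_2$, because $|z|=|q|^2<1$ and $|1-\chi|^2\ge\frac12$. By (21),
$$\begin{aligned}w_n-Fw_n&=\bigl((1-\chi)q^n,\ (1-\zeta_1)\rho z^n,\ \psi q^n\bigr),\\w_n-Fy_n&=\bigl(\tau q^n,\ \Phi(z)\rho z^n,\ (\omega-\kappa+\kappa\chi)q^n\bigr).\end{aligned}$$
Since $\omega-\kappa+\kappa\chi=\tau\omega+\psi$, this proves (18). Properties (19) follow from (20) and $|q|<1$.

For small $\nu$, the three norm bounds hold and $x_0\notin D$. Also, $P_Dx_n=(0,\Phi(z)\rho z^{n-1},0)$ for all $n\ge0$. Hence, for $0\le n<N$,
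$$\|P_Dx_{n+1}-P_Dx_n\|\ge\rho\,|\Phi(z)|\,|z-1|\,|q|^{2N}\ge cN^{-1/2}.\qquad\square$$

This gives the second main result. It applies however small $\lambda_0L$ is, and the operator is monotone on the whole space.

**Theorem 4.1** *Let $L,\lambda_0>0$, $\mu\in(0,1)$ and $\alpha\in[0,1)$. Consider Algorithm 2, started at points $x_{-1},x_0\in C$, on monotone $L$-Lipschitz VIPs that satisfy Assumption 2.1 with $C$ a closed convex cone.*

(i) *There is $c>0$ such that, for every $N\ge1$, some problem in $\mathbb R^7$ and some starting points with $x_0\notin S$ give $\Lambda_N\ge cR_0N^{1/2}$.*

(ii) *For every positive nonincreasing sequence $\{\delta_n\}$ with $\sum_n\delta_n^2<\infty$, some problem in $\ell^2$ and some starting points give $s_n\ge\delta_n$ for all $n\ge0$.*

*Proof* Normalize as in Remark 3.1 and take $\kappa=\frac13\min\{\lambda_0L,\mu\}$. For (i), use the objects of Lemma 4.3 on $E=\mathbb C^3$. For (ii), take them for each $N=N_j$ and form their Hilbert sum $E$ as in Lemma 2.3 with $\gamma=\frac12$, multiplying the sequences in block $j$ by $a_j$. Relations (18) and (19) persist, and $\|P_Dx_{n+1}-P_Dx_n\|\ge\delta_n$ for all $n$.

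It remains to realize these sequences as a run of Algorithm 2. Put $k_{-1}=k_0=\max\{\|x_{-1}\|,\|x_0\|\}$, $k_n=0$ for $n\ge1$, and $M=k_0+\|b_0\|$. Define
$$\mathbb H=E\times\mathbb R,\qquad C=\{(x,k):\|\Pi x\|\le k\},\qquad\hat F(x,k)=(Fx,M).$$
The operator $\hat F$ is monotone, $3\kappa$-Lipschitz and weakly sequentially continuous. In particular, $\lambda_n=1$ for all $n$.

Every point of $D\times\{0\}$ is a solution. Conversely, testing a solution $(x,k)$ against $(P_Dx,0)\in C$ gives
$$\langle Fx,x-P_Dx\rangle+Mk\le0,$$
which forces $x\in D$ and $k=0$. Thus $S=D\times\{0\}$, and Assumption 2.1 holds by Remark 2.1.

Start at $(x_{-1},k_{-1}),(x_0,k_0)\in C$. We show by induction that the iterates are $(x_n,k_n)$. The extrapolated point is $\hat w_n=(w_n,\bar k_n)$ with $\bar k_n\le k_0$. Put $\hat b_n=(b_n,\bar k_n-M)$. By (18),
$$\hat w_n-\hat F\hat w_n=(y_n,0)+\hat b_n,\qquad\hat w_n-\hat F(y_n,0)=(x_{n+1},0)+\hat b_n.$$
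By (19), $(y_n,0)\in C$, and $\hat b_n$ is orthogonal to both $(y_n,0)$ and $(x_{n+1},0)$. Moreover, for every $(x,k)\in C$,
$$\langle\hat b_n,(x,k)\rangle\le\|b_n\|\|\Pi x\|-\|b_0\|k\le0.$$
Therefore Step 1 returns $(y_n,0)$, the half-space is $H_n=\{y:\langle\hat b_n,y\rangle\le0\}$, and Step 2 returns $(x_{n+1},0)$.

The shadows are thus $(P_Dx_n,0)$. This proves (ii), and it proves (i) because $0<R_0\le3$ in that case. □

*Remark 4.2* Fix $\lambda_0L<1$ and consider monotone $L$-Lipschitz *VIP*s satisfying Assumption 2.1. By Theorems 3.1, 3.2, 4.1 and Lemma 4.2, a positive nonincreasing sequence $\{\delta_n\}$ satisfies $\delta_n\le s_n$ for all $n$ in some run exactly when

- $\sum_n(n+1)^{1/3}\delta_n^2<\infty$, in the case of EIA;
- $\sum_n\delta_n^2<\infty$, in the case of Algorithm 2 under (17).

For EIA, Hölder's inequality gives $\sum_ns_n^r<\infty$ for every $r>3/2$. The choice $\delta_n=((n+2)\log(n+2))^{-2/3}$ shows that this can fail at $r=3/2$. For Algorithm 2, the choice $\delta_n=(n+2)^{-1/2}/\log(n+2)$ gives one problem with $\sum_ns_n^r=\infty$ for every $0<r<2$. In particular, the shadow path of either method can have infinite length.

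## 5 Further examples

The two examples in this section show that Theorem 3.1 needs both its step-size restriction and monotonicity. In each of them $H_n=\mathbb H$ during the first $N$ iterations, so they apply to EIA and SgEIA alike. We normalize as in Remark 3.1.

### 5.1 An initial step-size larger than $1/L$

Rule (7) can miss an undamped oscillation when a slow rotation dominates its numerator.

**Theorem 5.1** *Let $\lambda_0L>1$ and $\mu\in(0,1)$. There is $c>0$ such that, for every $N\ge1$, some monotone $L$-Lipschitz VIP with $C=\mathbb H=\mathbb R^4$ and some $x_0\notin S$ give $\Lambda_N\ge cR_0N^{1/2}$ for EIA and SgEIA.*

*Proof* Fix $1<\kappa<\min\{\lambda_0L,2\}$. We have $\Gamma(1)>0$, and the polynomial $1-\zeta+\zeta^2$ is locally invertible at $\zeta=1$. We can therefore fix $\zeta$ with $|1-\zeta|<1$ and $\Gamma(\zeta)>0$ such that $z=1-\zeta+\zeta^2$ satisfies $|z|=1$ and $z\ne1$.

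Take $\xi$ as in (5) and put
$$q=1-\xi+\xi^2,\qquad\nu=\nu_0N^{-1/2},\qquad\rho=\sqrt\mu\,\nu/16.$$
For small $\nu_0$, we have $\kappa+\nu^2\le\lambda_0L$ and, by (6), $\frac12\le|q|^n\le1$ for $0\le n\le N$.

Set $G=0$ on $D=\{(0,u):|u|\le2\rho\}$, and
$$G(v,u)=((\xi-\nu^2)v,\zeta u)\quad\text{on }X=\{(v,u):|v|\ge\tfrac14,\ |u|\le\rho\}.$$
Condition (4) holds within each set. For a pair in $X\times D$, its left side is at least $1000\nu^2/16-16\rho^2>0$. Lemma 2.2 with $\varepsilon=\nu^2$ gives an operator $F$, pinned to $D$, with $F(v,u)=(\xi v,\zeta u)$ on $X$.

Start at $x_0=(1,\rho)$. As long as $n\le N$ and the step-size equals $1$, the points
$$x_n=(q^n,\rho z^n),\qquad y_n=\bigl((1-\xi)q^n,(1-\zeta)\rho z^n\bigr)$$
lie in $X$. For small $\nu_0$, the denominator in (7) is then
$$2\|x_{n+1}-y_n\|^2\le32\nu^4+32\rho^2\le\frac{\mu\nu^2}4\le\mu\|x_n-y_n\|^2.$$
So the step-size remains $1$. Hence $R_0=1$ and $\Lambda_N=N\rho|z-1|\ge cN^{1/2}$. □

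### 5.2 Four-dimensional pseudomonotone *EP*

**Theorem 5.2** *Let $L,\lambda_0>0$ and $\mu\in(0,1)$. There is $c>0$ such that, for every $N\ge1$, some $L$-Lipschitz VIP in $\mathbb R^4$ satisfying Assumption 2.1 and some $x_0\in C\setminus S$ give $\Lambda_N\ge cR_0N^{1/2}$ for EIA and SgEIA.*

*Proof* Let $m=\lceil m_0\sqrt N\rceil$ with $m_0$ large, and put
$$\nu=1/m,\qquad\xi=\nu^2-i\nu,\qquad\eta=\tfrac1{50}\min\{\lambda_0L,\mu\}.$$
Write $\Theta(v)=(v/|v|)^m$, with $\Theta(0)=1$. On $C=\{(v,u)\in\mathbb C^2:|u|\le3\nu\}$, define
$$F(v,u)=(\xi v,\ \eta\,g(v,u)),\qquad g(v,u)=\min\{|v|,1\}^2\bigl(u-\nu\Theta(v)\bigr).$$
Extend $F$ to $\mathbb C^2$ as $F\circ P_C$. Since $v$ is unconstrained, $S=\{(0,u):|u|\le3\nu\}$.

*Lipschitz continuity.* Take $x=(v,u)$ and $x'=(v',u')$ in $C$ with $|v|\ge|v'|$. We may assume $v\ne0$, since otherwise $Fx=Fx'=0$. Put
$$a=\min\{|v|,1\},\quad a'=\min\{|v'|,1\},\quad\Delta=|v-v'|,\quad U=|u-u'|.$$
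Let $\theta\in[0,\pi]$ be the angle between $v$ and $v'$, with $\theta=0$ if $v'=0$. Then
$$g(x)-g(x')=a^2(u-u')+(a^2-a'^2)(u'-\nu\Theta(v))-\nu a'^2(\Theta(v)-\Theta(v')).\tag{22}$$
The second term has modulus at most $8\nu a\Delta$. The third has modulus at most $a|v'|\theta\le\frac\pi2\Delta$. Thus $g$ is $3$-Lipschitz for $\nu\le\frac18$. For large $m_0$, the Lipschitz constant of $F$ is at most $2\nu+3\eta\le\min\{\lambda_0L,\mu\}$, and so $\lambda_n=1$ for all $n$.

*Pseudomonotonicity.* It suffices to show that $A=\langle Fx,x'-x\rangle\ge0$ and $A'=\langle Fx',x-x'\rangle\ge0$ together imply $A+A'\le0$.

The rotation terms in $A$ and $A'$ have opposite signs and modulus $\nu|v||v'|\sin\theta$. The inequality in which this term is nonpositive gives
$$\nu|v||v'|\sin\theta\le\nu^2|v|\Delta+4\eta\nu a^2U,$$
and hence $|v'|\sin\theta\le\nu\Delta+4\eta aU$. If $\theta\le\pi/2$, the third term of (22) therefore has modulus at most
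$$2a|v'|\sin\theta\le2\nu a\Delta+8\eta a^2U.$$
If $\theta>\pi/2$, then $\Delta\ge a$, and its modulus is at most $2\nu a\Delta$. In both cases,
$$\langle g(x)-g(x'),u-u'\rangle\ge\tfrac12a^2U^2-10\nu a\Delta U\ge-50\nu^2\Delta^2.$$
Consequently $-(A+A')\ge(1-50\eta)\nu^2\Delta^2\ge0$.

*The run.* Put $q=1-\xi+\xi^2$, $z=\Theta(q)$ and $v_n=10q^n$. By (6) with $K=1$, we have $z\to e^i$ as $m\to\infty$, and $|v_n|\ge2$ for $n\le m^2$ when $m$ is large. Ignoring the constraint for the moment, the first coordinate of $x_n$ is $v_n$, and for $n\le m^2$ the second obeys
$$u_{n+1}=(1-\eta+\eta^2)u_n+\eta\nu\bigl(\Theta(1-\xi)-\eta\bigr)z^n.$$
This recursion has the solution $u_n=u_0z^n$, where
$$u_0=\frac{\eta\nu(\Theta(1-\xi)-\eta)}{z-1+\eta-\eta^2},\qquad\tfrac12\eta\nu\le|u_0|\le2\eta\nu.$$
The second coordinate of $y_n$ is $(1-\eta)u_n+\eta\nu z^n$. All these points lie in the interior of $C$, so the constraint is indeed inactive. Hence $R_0=10$ and $\Lambda_N=N|u_0||z-1|\ge cR_0N^{1/2}$. □

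The upper bounds in the second row of the table follow from Lemmas 3.3 and 4.2 together with (3).

## 6 Conclusion

For monotone problems and small steps, the shadows of the explicit extragradient algorithm travel a distance of order at most $N^{1/3}$ in $N$ iterations, and this order is attained. The half-space step of [6] raises the worst case to $N^{1/2}$. Under the parameter conditions of [6], with constant inertia, square summability is the only restriction on a nonincreasing lower bound for the shadow steps. These results concern the movement of the nearest solution and make no claim about residuals or running time. We have not settled the borderline case $\lambda_0L=1$ for EIA, nor whether the cube-root bound survives when inertia is added to EIA.
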